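\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{assump}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title{On the sharp range of validity of linear frequency principle dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

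\begin{document}
\maketitle

\begin{abstract}
The linear frequency principle (LFP) model of Luo, Ma, Xu and Zhang describes the training of an infinitely wide two-layer network by an explicit operator in the frequency domain. It was derived for a large standard deviation $\sigma_b$ of the initial biases, with an additive remainder $O(\sigma_b^{-3})$ for fixed data and a fixed test function. Such a remainder can exceed the rates at which high frequencies are learned. In this paper, we replace it by a relative error and determine the order of that error. Over all sets of $n$ inputs in a ball, the worst relative error is of order $B_n^2/\sigma_b^2$ once $\sigma_b\gtrsim B_n$, and the approximation fails when $\sigma_b\ll B_n$. For ReLU and ELU, $B_n=1$. With bounded input weights, $B_n\asymp\log n$ for tanh, sigmoid, softplus and SiLU, and $B_n=\sqrt n$ for erf and GELU. With Gaussian input weights, $B_n=\sqrt n$ for all six smooth activations. We further prove that the full LFP model tracks the kernel dynamics to order $B_n^2/\sigma_b^2$ for all time. Finally, we show that for the smooth activations $\sigma_b$ must grow with $n$ even when the inputs are sampled independently.
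\end{abstract}

\section{Introduction}

Neural networks trained by gradient descent tend to learn the slowly varying part of a target before its oscillations. This behavior is called the frequency principle, or spectral bias \citep{xu2020,rahaman2019}. For two-layer networks in the neural tangent kernel (NTK) regime, \citet[Theorem 1]{luo2022} turned it into an equation. If $u$ is the residual and $u_\rho$ is its restriction to the training inputs, viewed as a measure, then
\begin{equation}\label{eq:old}
\langle\partial_t\hat u,\phi\rangle=-\langle\cL\hat u_\rho,\phi\rangle+O(\sigma_b^{-3}),\qquad \sigma_b\to\infty .
\end{equation}
Here $\phi$ is a test function and $\sigma_b^2$ is the variance of the initial biases. The linear frequency principle (LFP) operator $\cL$ is explicit in terms of the Fourier transform of the activation, and it does not depend on the data.

The remainder in \eqref{eq:old} does depend on the data and on $\phi$, and it is not compared with the main term. This matters for the slow modes, which are the subject of the frequency principle. For tanh, the coefficients of $\cL$ decay faster than any power of the frequency. For any activation, nearby inputs produce arbitrarily slow modes. Thus \eqref{eq:old} does not say which $\sigma_b$ makes the predicted learning rates accurate, whether one $\sigma_b$ serves all sample sizes, or how the error behaves over long times.

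We answer these questions. Let $K$ be the NTK and let $L$ be the kernel of the LFP model. Theorem~\ref{thm:main} shows that, for every set of $n$ inputs in a fixed ball and every $\sigma_b\ge C_0B_n$, their Gram matrices satisfy
\[
\Big(1-C\frac{B_n^2}{\sigma_b^2}\Big)\bL\ \preceq\ \bK\ \preceq\ \Big(1+C\frac{B_n^2}{\sigma_b^2}\Big)\bL ,
\]
with $B_n$ as in Table~\ref{tab:main}. No separation of the inputs is assumed. The error is optimal in both $n$ and $\sigma_b$. When $\sigma_b/B_n\to0$, the model overestimates the decay rate of the loss by an unbounded factor for suitable data. Theorem~\ref{thm:time} gives the same order of accuracy for entire training trajectories, and Theorem~\ref{thm:timelower} shows that this is also optimal for tanh-like activations with Gaussian weights. Theorem~\ref{thm:random} gives lower bounds for random inputs.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
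\toprule
Activation & Bounded input weights & Gaussian input weights\\
\midrule
ReLU, leaky ReLU, ELU & $1$ & $1$\\
tanh, sigmoid, softplus, SiLU & $\log n$ & $\sqrt n$\\
erf, GELU & $\sqrt n$ & $\sqrt n$\\
\bottomrule
\end{tabular}
\caption{Order of $B_n$. The relative error of the LFP model tends to zero uniformly over data sets of size $n$ if and only if $\sigma_b/B_n\to\infty$.}\label{tab:main}
\end{table}

The LFP model amounts to replacing the bias density by its peak value. Its accuracy is therefore decided by the size of the biases of those neurons that respond to the residual. We show that $B_n$ is the largest size that $n$ inputs can produce. The upper bound comes from a weighted Bernstein inequality for exponential sums.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} proves the inequalities for exponential sums. Section~\ref{sec:main} contains the main theorem. Trajectories are treated in Section~\ref{sec:time} and random inputs in Section~\ref{sec:random}. Section~\ref{sec:discussion} concludes.

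\section{Related works}\label{sec:related}

The LFP model was proposed for ReLU networks by \citet{zhang2019} and developed by \citet{zhang2021}. The closest work to ours is \citet{luo2022}, from which we take the operator $\cL$. That paper drops the divergence term of $\cL$ when it studies the trained function; we keep this term throughout. Frequency-dependent learning rates were also obtained from the NTK spectrum on spheres \citep{basri2019,basri2020,cao2021}. More recently, \citet{molina2024} derived frequency-domain dynamics with an emphasis on Fourier features, and \citet{wang2026} studied fixed finite-dimensional linear models. We are not aware of an earlier relative error bound for the LFP model with smooth activations, or of a lower bound on the bias variance that it requires.

For ReLU, \citet{williams2019} and \citet{jin2023} describe the trained network by splines. The formulas of \citet{jin2023} hold at finite bias variance, in a parametrization where the output layer dominates. For that layer, the ReLU case of our comparison \eqref{eq:sandwich} is essentially implicit in their weight function. Their approach uses homogeneity of the activation, which tanh and the other smooth activations lack.

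Our tools come from approximation theory. For polynomials of degree $n$ and the weight $e^{-|x|^\alpha}$, the Markov--Bernstein constant has order $1$, $\log n$ or $n^{1-1/\alpha}$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$ \citep{freud1977,nevai1986,levin1987}; see \citet[Section 7]{lubinsky2007}. Lemma~\ref{lem:bernstein} obtains these orders for exponential sums with arbitrarily spaced exponents. The construction in Lemma~\ref{lem:escape} is in the spirit of the canonical products of \citet{levin1987}. The use of Tur\'an's lemma to control the tails of exponential sums under Gaussian and Laplace weights, and its application to kernel approximation, appear in \citet{erdelyi2020}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and classical inequalities}

We use the Fourier transform $\hat g(\xi)=\int g(x)e^{-\I\xi\cdot x}\dd x$ and write $\jb{x}=(1+|x|^2)^{1/2}$. Pairings are conjugate linear in the second argument. Positive constants $c,C$ may depend on the activation, the laws of the initial input and output weights, the dimension $d$ and the radius $R$ of the input domain. They never depend on $n$, $\sigma_b$, the data or the time. We need three known facts.

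\begin{enumerate}[(F1)]
\item \citep{nazarov1993} Let $f(\eta)=\sum_{l=1}^nc_le^{\I t_l\eta}$ with $c_l\in\mathbb C$ and $t_l\in\R$. If $E$ is a subset of positive measure of an interval $J$, then $\sup_J|f|\le(C|J|/|E|)^{n-1}\sup_E|f|$, with an absolute constant $C$.
\item If $h$ is entire and $h(\zeta)e^{-S|\operatorname{Im}\zeta|}$ is bounded, then for real $\eta$ and $y\ne0$,
\[
\log|h(\eta+\I y)|\le S|y|+(\Pi_{|y|}*\log|h|)(\eta),\qquad \Pi_y(t)=\frac{y}{\pi(y^2+t^2)}.
\]
This is the Poisson inequality for bounded analytic functions on a half-plane, applied to $e^{\pm\I S\zeta}h(\zeta)$.
\item Let $p$ be a polynomial of degree at most $N$, where $N\ge1$. The sum of the moduli of its coefficients is at most $C^N\|p\|_{L^2[1,2]}$, as one sees from its Legendre expansion. Also $\sup_{[-1,1]}|p'|\le N^2\sup_{[-1,1]}|p|$ (Markov's inequality).
\end{enumerate}

\subsection{Weighted inequalities for exponential sums}

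Let $\cT_n(S)$ be the set of \emph{entire} functions of the form
\[
h(\eta)=\eta^{-j}\sum_{l=1}^nc_le^{\I t_l\eta},\qquad j\in\{0,1,2\},\quad c_l\in\mathbb C,\quad t_l\in[-S,S].
\]
Each of them satisfies the hypothesis of (F2).

\begin{lem}[Growth of exponential sums]\label{lem:growth}
If $h\in\cT_n(S)$, $A>0$ and $|\eta|\ge2A$, then, with an absolute constant $C$,
\[
|h(\eta)|^2\le\Big(\frac{C|\eta|}{A}\Big)^{2n}\frac1A\int_A^{2A}|h|^2 .
\]
\end{lem}
\begin{proof}
Put $f=\eta^jh$. The subset $E$ of $[A,2A]$ on which $|f|^2$ is at most twice its average has measure at least $A/2$. Fact (F1) with $J=[-|\eta|,|\eta|]$ gives the inequality for $f$. It passes to $h$ because $\int_A^{2A}|f|^2\le|\eta|^{2j}\int_A^{2A}|h|^2$.
\end{proof}

\begin{defi}\label{def:order}
A function $H\in C^2(\R)$ has decay order $\alpha\in[0,2]$ if, for some $\lambda>0$ and $s\in\R$, the weight $W(\eta)=\jb\eta^{-s}e^{-\lambda\jb\eta^\alpha}$ satisfies
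\[
cW\le|H|\le CW,\qquad |H^{(l)}(\eta)|\le C\jb\eta^{\,l\max\{\alpha-1,0\}}W(\eta)\quad(l=1,2).
\]
We then set $\Lambda_n=1$ if $\alpha<1$, $\Lambda_n=\log(en)$ if $\alpha=1$, and $\Lambda_n=n^{1-1/\alpha}$ if $\alpha>1$.
\end{defi}

\begin{lem}[Weighted Bernstein inequality]\label{lem:bernstein}
If $H$ has decay order $\alpha$, then
\[
\|(Hh)''\|_2\le C(S+\Lambda_n)^2\|Hh\|_2\qquad\text{for all }h\in\cT_n(S),
\]
where $C$ depends only on $H$.
\end{lem}
\begin{proof}
We may assume $0<\|Hh\|_2<\infty$.

1. Replace $W$ by a majorant that decays more slowly. If $\alpha<1$, put $\tau=\infty$. Otherwise put $A=n^{1/\alpha}$ and $\tau=MA$, with a constant $M\ge3$ chosen below. Define
\[
V(\eta)=s\log\jb\eta+
\begin{cases}
\lambda\jb\eta^\alpha,&\jb\eta\le\tau,\\
\lambda\tau^\alpha\big(1+\alpha\log(\jb\eta/\tau)\big),&\jb\eta>\tau.
\end{cases}
\]
We claim that
\begin{equation}\label{eq:majorant}
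|H^{(l)}|\le C\Lambda_n^le^{-V}\quad(l=0,1,2),\qquad \|he^{-V}\|_2\le C\|hW\|_2 .
\end{equation}
This is immediate for $\alpha<1$, so let $\alpha\ge1$ and $t=\jb\eta/\tau$. For $t\le1$ we have $W=e^{-V}$. For $t>1$,
\[
We^V=\exp\big(-\lambda\tau^\alpha(t^\alpha-1-\alpha\log t)\big)\le Ct^{-2}.
\]
Since $\tau^{\alpha-1}\le M\Lambda_n$, the first claim follows.

On $[A,2A]$ we have $W\ge cA^{-s}e^{-9\lambda n}$, and $t>1$ implies $|\eta|\ge2A$. Hence Lemma~\ref{lem:growth} gives $|h(\eta)|^2\le(C_1Mt)^{2n}A^{2s-1}\|hW\|_2^2$ for $t>1$, with $C_1$ independent of $M$. Therefore
\[
\int_{\jb\eta>\tau}|h|^2e^{-2V}\le4M^{1-2s}\big(C_1Me^{-\lambda M^\alpha}\big)^{2n}\|hW\|_2^2\int_1^\infty t^{2n-2s-2\alpha\lambda M^\alpha n}\dd t .
\]
Fix $M$ so that $C_1Me^{-\lambda M^\alpha}\le1$ and $\alpha\lambda M^\alpha\ge2+|s|$. The last integral is then at most $1$, which proves \eqref{eq:majorant}.

2. Estimate the Poisson extension of $V$. Put $\chi(\eta)=\min\{\jb\eta,\tau\}^\alpha$. The function $V$ is even, $C^1$ and piecewise $C^2$, with $|V^{(l)}|\le C\chi\jb\eta^{-l}$ for $l=1,2$. In each of the three ranges of $\alpha$,
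\[
\sup_\eta\frac{\chi(\eta)}{\jb\eta}+\int_0^\infty\frac{\chi(v)}{\jb v^2}\dd v\le C\Lambda_n .
\]
In particular $|V'|\le C\Lambda_n$. Let $\Delta_t=V(\eta+t)+V(\eta-t)-2V(\eta)$. For $0<t\le\jb\eta/2$ we have $|\Delta_t|\le Ct^2\chi(\eta)\jb\eta^{-2}$. For $t>\jb\eta/2$ we have $|\Delta_t|\le C\int_0^{3t}\chi(v)\jb v^{-1}\dd v$. Integrating these bounds, with Fubini's theorem for the second, gives $\int_0^\infty|\Delta_t|t^{-2}\dd t\le C\Lambda_n$. Consequently
\begin{equation}\label{eq:poisson}
|(\Pi_y*V)(\eta)-V(\eta)|=\Big|\int_0^\infty\Pi_y(t)\Delta_t\dd t\Big|\le Cy\Lambda_n\qquad(y>0).
\end{equation}

3. Move into the complex plane. Let $\delta=(S+\Lambda_n)^{-1}$ and $0<|y|\le\delta$. By (F2) and \eqref{eq:poisson},
\[
\log|h(\eta+\I y)|-V(\eta)\le C+\big(\Pi_{|y|}*(\log|h|-V)\big)(\eta).
\]
Multiply by two, exponentiate, apply Jensen's inequality and integrate in $\eta$. This yields $\|h(\cdot+\I y)e^{-V}\|_2\le C\|he^{-V}\|_2$. As $|V'|\le C/\delta$, the same bound holds for $h(\cdot+\zeta)$ whenever $|\zeta|=\delta$. Cauchy's formula and Minkowski's inequality now give $\|h^{(l)}e^{-V}\|_2\le C\delta^{-l}\|he^{-V}\|_2$ for $l\le2$. The product rule and \eqref{eq:majorant} finish the proof.
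\end{proof}

\section{Sharp error of the LFP model}\label{sec:main}

We first write the LFP model as a kernel, including its zero-frequency part. We then locate the neurons that respond to a residual, prove the main theorem, and specialize it to ReLU and tanh.

\subsection{Kernel dynamics and the LFP kernel}

Consider the network $m^{-1/2}\sum_{j=1}^ma_j\sigma(w_j\cdot x+b_j)$ with all parameters trained. The data are $(x_i,y_i)_{i=1}^n$, with distinct inputs in $\Omega=\{x\in\R^d:|x|\le R\}$ and labels $y_i=f(x_i)$.

\begin{assump}\label{as:init}
At initialization, $a$, $w$ and $b$ are independent, $0<\Ex a^2<\infty$, and $b\sim\mathcal N(0,\sigma_b^2)$. The law of $w$ is rotation invariant and symmetric. It is either bounded, meaning that $0<|w|\le r_*$ almost surely, or Gaussian, meaning that $w\sim\mathcal N(0,\sigma_w^2I_d)$ with $\sigma_w>0$.
\end{assump}

\begin{assump}\label{as:act}
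The activation $\sigma$ is Lipschitz. For some $k\in\{1,2\}$, the derivative $\kappa=\sigma^{(k)}$ is a finite signed measure with finite absolute moments of all orders, and $\hat\kappa$ has a decay order $\alpha\in[0,2]$.
\end{assump}

Both assumptions are in force from now on. Appendix~\ref{app:table} lists $k$ and $\alpha$ for the activations of Table~\ref{tab:main}. With $z=w\cdot x+b$, the tangent feature and the NTK are
\[
\Phi_x=\big(\sigma(z),\ a\sigma'(z)x,\ a\sigma'(z)\big),\qquad K(x,x')=\Ex[\Phi_x\cdot\Phi_{x'}].
\]
Like \citet{luo2022}, we start from the infinite-width gradient flow \citep{jacot2018} for the output $h$,
\begin{equation}\label{eq:flow}
\partial_th(x,t)=-\sum_{i=1}^nK(x,x_i)\big(h(x_i,t)-y_i\big).
\end{equation}
Put $u=h-f$ and $u_\rho=\sum_iu(x_i,t)\delta_{x_i}$. All measures below have finite absolute moments of every order. We write $\Phi_\mu=\int\Phi_x\dd\mu(x)$ and $K(\mu,\nu)=\iint K\dd\mu\dd\bar\nu$, and likewise for other features and kernels. The loss $\frac12\sum_iu(x_i,t)^2$ decreases at the rate $K(u_\rho,u_\rho)$. Every real measure on the inputs is the initial $u_\rho$ for some labels.

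A measure is \emph{centered} if it annihilates the polynomials of degree less than $k$. Let $\cM_n$ be the set of nonzero real measures supported on at most $n$ points of $\Omega$, and let $\cM_n^0$ be the set of its centered elements. For functions of $(a,w,b)$ we use the inner product
\[
(F,G)=\Ex_{a,w}\int_\R F\cdot\bar G\dd b
\]
and its norm $\|F\|$. Neither depends on $\sigma_b$. The peak of the bias density is $\beta=(\sqrt{2\pi}\,\sigma_b)^{-1}$.

Let $r=|w|$ and $c_d=(2\pi)^d/(\pi|\mathbb S^{d-1}|)$. On $\R^d\setminus\{0\}$, the LFP operator and its energy are
\begin{equation}\label{eq:operator}
\cL\phi=(\gamma_0+\gamma_1)\phi-\nabla\cdot(\gamma_1\nabla\phi),\qquad
\cE(\phi,\phi')=\int\big[(\gamma_0+\gamma_1)\phi\,\overline{\phi'}+\gamma_1\nabla\phi\cdot\overline{\nabla\phi'}\big]\dd\xi,
\end{equation}
where
\[
\gamma_j(\xi)=\frac{c_d\,\beta\,\Ex[a^{2j}]}{|\xi|^{d-1}}\,
\Ex\Big[\frac1r\Big(\frac{|\xi|}{r}\Big)^{2(j-k)}\Big|\hat\kappa\Big(\frac{|\xi|}r\Big)\Big|^2\Big],\qquad j=0,1.
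\]
This is the operator of \citet{luo2022}.\footnote{After conversion to their Fourier normalization, \eqref{eq:operator} differs from the formula in the 2020 arXiv version by two constants. There is an overall factor $2$, because the polar coordinates in Lemma~\ref{lem:kernel} cover frequency space twice. There is also a factor $1/(4\pi^2)$ in the divergence term.}

The operator says nothing about $\xi=0$, so it determines the dynamics only up to a polynomial in $x$. We now specify that polynomial. By Assumption~\ref{as:act}, $\sigma$ has polynomial asymptotes $\sigma_\pm$ of degree less than $k$ at $\pm\infty$, and $\sigma_+^{(k-1)}-\sigma_-^{(k-1)}=\hat\kappa(0)\ne0$. Choosing the sign $\pm$ to be that of $b$, put
\[
P_x=\big(\sigma_\pm(z),\ a\sigma_\pm'x,\ a\sigma_\pm'\big),\qquad D_x=\Phi_x-P_x .
\]
Then $P_x$ is a polynomial in $x$ of degree less than $k$, so $P_\mu=0$ for centered $\mu$. Moreover,
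\begin{equation}\label{eq:D}
\|\jb b^{-2}P_x\|\le C\jb x,\qquad \|\jb b^lD_x\|\le C_l\jb x^{C_l}\quad\text{for every }l\ge0 .
\end{equation}
The first bound is clear. For the second, the moments of $\kappa$ make $\sigma-\sigma_\pm$ and $\sigma'-\sigma_\pm'$ square integrable on $\{\pm z>0\}$ against every power of $\jb z$. This controls the range $|b|>2|w\cdot x|$, where $z$ and $b$ have the same sign and comparable size. On the remaining range, $|D_x|\le C\jb a\jb w\jb x$.

\begin{defi}
The LFP kernel is
\[
L(x,x')=\Ex[P_x\cdot P_{x'}]+\beta\,\Ex_{a,w}\int_\R\big(\Phi_x\cdot\Phi_{x'}-P_x\cdot P_{x'}\big)\dd b .
\]
The LFP flow is \eqref{eq:flow} with $L$ in place of $K$.
\end{defi}

The integral converges absolutely by \eqref{eq:D}, and
\begin{equation}\label{eq:difference}
(L-K)(x,x')=\beta\,\Ex_{a,w}\int_\R\big(1-e^{-b^2/2\sigma_b^2}\big)\big(D_x\cdot D_{x'}+P_x\cdot D_{x'}+D_x\cdot P_{x'}\big)\dd b .
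\end{equation}

\begin{lem}[The LFP kernel in the frequency domain]\label{lem:kernel}
Suppose that $\mu$ and $\nu$ are both centered, or that $\mu$ is finitely supported and $\hat\nu\in C_c^\infty(\R^d\setminus\{0\})$. Then
\[
L(\mu,\nu)=\beta(\Phi_\mu,\Phi_\nu)=(2\pi)^{-d}\cE(\hat\mu,\hat\nu).
\]
In particular, the LFP flow satisfies $\partial_t\hat u=-\cL\hat u_\rho$ exactly on $\R^d\setminus\{0\}$.
\end{lem}
\begin{proof}
In both cases $P_\nu=0$, which gives the first equality. Let $\psi(\xi)=\int e^{\I\xi\cdot x}\dd\mu(x)$. On $\eta\ne0$, the Fourier transform of $\Phi_\mu$ in $b$ is
\begin{equation}\label{eq:FT}
\frac{\hat\kappa(\eta)}{(\I\eta)^k}\Big(\psi(\eta w),\ a\eta(\nabla\psi)(\eta w),\ \I a\eta\,\psi(\eta w)\Big).
\end{equation}
We may apply Parseval's identity in $b$. In the first case, both features are square integrable by \eqref{eq:D}. In the second, the transform of $\Phi_\nu$ belongs to $C_c^\infty(\R\setminus\{0\})$. Now write $w=r\omega$, with $\omega$ uniform on the sphere and independent of $r$, and use
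\[
\Ex_\omega\int_\R F(\eta r\omega)\dd\eta=\frac{2}{r|\mathbb S^{d-1}|}\int_{\R^d}\frac{F(\xi)}{|\xi|^{d-1}}\dd\xi .
\]
The three entries of \eqref{eq:FT} produce the three terms of $\cE$. Taking $\mu=\nu$ first shows that the $\gamma_j$ are locally integrable off the origin and that all the integrals converge absolutely.
\end{proof}

By \eqref{eq:D} and \eqref{eq:difference}, $|(K-L)(x,x')|\le C\sigma_b^{-3}(\jb x\jb{x'})^C$. Together with Lemma~\ref{lem:kernel}, this recovers \eqref{eq:old} for test functions supported away from the origin.

\subsection{Localization in the bias variable}

Let $\mu\ne0$ be centered. Then $\|\Phi_\mu\|>0$ because $\gamma_0>0$. Let $\pi_\mu$ be the probability measure on the bias axis with density $\Ex_{a,w}|\Phi_\mu|^2/\|\Phi_\mu\|^2$. It does not depend on $\sigma_b$, and
\begin{equation}\label{eq:ratio}
\frac{K(\mu,\mu)}{L(\mu,\mu)}=\int e^{-b^2/2\sigma_b^2}\dd\pi_\mu(b).
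\end{equation}
The next two lemmas show that the largest spread of $\pi_\mu$ has order
\begin{equation}\label{eq:Bn}
B_n=\begin{cases}
\sqrt n,&\text{if $w$ is Gaussian and $\alpha>0$},\\
\Lambda_n,&\text{otherwise}.
\end{cases}
\end{equation}
Note that $1\le\Lambda_n\le CB_n$ and $B_n\le B_{n+1}\le2B_n$.

\begin{lem}[Upper bound on the spread]\label{lem:local}
Every $\mu\in\cM_n^0$ satisfies $\|b^2\Phi_\mu\|\le CB_n^2\|\Phi_\mu\|$.
\end{lem}
\begin{proof}
Up to a factor $a$, each scalar entry of $\Phi_\mu$ is a function $G(w,b)$ whose transform in $b$ is
\[
\hat\kappa(\eta)\,\eta^{-j}\sum_{i=1}^nc_ie^{\I\eta w\cdot x_i},\qquad j\in\{k-1,k\},
\]
with coefficients $c_i$ independent of $w$. Since $\mu$ is centered, the sum vanishes to order at least $j$ at $\eta=0$. So the factor multiplying $\hat\kappa$ belongs to $\cT_n(Rr)$. With $Q(w)=\int|G|^2\dd b$, Lemma~\ref{lem:bernstein} gives
\[
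\int b^4|G|^2\dd b\le C(\Lambda_n^4+r^4)Q(w).
\]
This settles the bounded case. In the Gaussian case it suffices to prove, for each direction $\omega$,
\begin{equation}\label{eq:radial}
\Ex_r[r^4Q(r\omega)]\le CB_n^4\,\Ex_rQ(r\omega).
\end{equation}

Suppose $\alpha=0$. Then $|\hat\kappa|\asymp\jb\eta^{-s}$, and $s\ge0$ because $\hat\kappa$ is bounded. The substitution $\xi=r\eta$ yields
\[
c\,r^{2j-1}\min\{1,r\}^{2s}Q(\omega)\le Q(r\omega)\le C\,r^{2j-1}\max\{1,r\}^{2s}Q(\omega).
\]
Thus $\Ex_r[r^4Q(r\omega)]\le CQ(\omega)$ and $\Ex_rQ(r\omega)\ge cQ(\omega)$, which is \eqref{eq:radial}.

Suppose $\alpha>0$. Fix $\eta$ and put $g(r)=\sum_ic_ie^{\I r\eta\omega\cdot x_i}$. The density of $r$ is proportional to $r^{d-1}e^{-r^2/2\sigma_w^2}$, so it is at least $e^{-Cn}$ on $[\sqrt n,2\sqrt n]$. If $M$ is a large enough constant, Lemma~\ref{lem:growth} gives, for $r\ge M\sqrt n$,
\[
|g(r)|^2\le(Cr/\sqrt n)^{2n}\,\Ex|g|^2\le e^{r^2/4\sigma_w^2}\,\Ex|g|^2 .
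\]
Hence $\Ex[r^4|g|^2]\le(M^4n^2+C)\Ex|g|^2$. Integration against $|\hat\kappa(\eta)|^2\eta^{-2j}\dd\eta$ proves \eqref{eq:radial}.
\end{proof}

If $B_n\to\infty$, then $\alpha>0$ and $\sigma$ is smooth. In this case $\Phi_\mu$, $\pi_\mu$ and formula \eqref{eq:FT} also make sense for the centered functionals
\begin{equation}\label{eq:jet}
\mu_*(\varphi)=\big(p(\partial_1)\varphi\big)(x_0),\qquad |x_0|\le R/2,
\end{equation}
where $p\ne0$ is a real polynomial with a zero of order at least $k$ at the origin. The corresponding function in \eqref{eq:FT} is $\psi(\xi)=e^{\I\xi\cdot x_0}p(\I\xi_1)$.

\begin{lem}[Lower bound on the spread]\label{lem:escape}
Suppose $B_n\to\infty$, and let $\tau\in(0,1)$. There is $c_\tau>0$ such that, for all large $N$, some functional \eqref{eq:jet} with $\deg p\le N$ satisfies $\pi_{\mu_*}(|b|\le c_\tau B_N)\le\tau$.
\end{lem}
\begin{proof}
1. Bounded weights. Here $\alpha\ge1$. We build a functional at the origin that imitates one at a distant point. For $\theta\in(0,1)$, let $J=\lfloor(N-k)/2\rfloor$, $\theta_j=\theta j^{-1/\alpha}$, $x_0=0$, and
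\[
p(t)=t^k\prod_{j=1}^J\Big(1+\theta_jt+\frac{\theta_j^2t^2}{2}\Big),\qquad T=\sum_{j=1}^J\theta_j\ge c\,\theta\Lambda_N .
\]
Then $p(\I t)=(\I t)^ke^{\I Tt}G(t)$, where $G(t)=\prod_jg(\theta_jt)$ and $g(t)=e^{-\I t}(1+\I t-t^2/2)$. For real $t$ one computes $|g(t)|^2=1+t^4/4$ and $|g'(t)|=t^2/2$. Therefore
\[
\log|G(t)|^2\le\int_0^\infty\log\big(1+|\theta t|^4v^{-4/\alpha}\big)\dd v=C|\theta t|^\alpha,\qquad
|G'(t)|\le\frac{t^2}{2}|G(t)|\sum_j\theta_j^3\le C\theta^3t^2e^{C|\theta t|^\alpha}.
\]
It follows that $|G(t)-1|\le C\theta^3|t|^3e^{C|\theta t|^\alpha}$.

The functional $\nu(\varphi)=\partial_1^k\varphi(Te_1)$ corresponds to $\psi(\xi)=(\I\xi_1)^ke^{\I T\xi_1}$. Take $\theta$ so small that $C(\theta r_*)^\alpha\le\lambda/2$. Then \eqref{eq:FT} gives
\[
\|\Phi_{\mu_*}-\Phi_\nu\|\le C\theta^3(1+T).
\]
Let $F$ be the feature whose entry for the parameter $w_1$ is $aw_1^k\kappa'(b+Tw_1)$ and whose other entries vanish. Its norm is positive and independent of $T$, and the product rule gives $\|\Phi_\nu-TF\|\le C$. Thus
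\[
\|T^{-1}\Phi_{\mu_*}-F\|\le C(\theta^3+T^{-1}).
\]
If $|b|\le\delta T$, then $|w_1|\le2\delta$ or $|b+Tw_1|\ge\delta T$. Hence
\[
\|\mathbf 1_{|b|\le\delta T}F\|^2\le C\delta^{2k}+C\int_{|z|\ge\delta T}|\kappa'(z)|^2\dd z .
\]
Fix $\theta$ and $\delta$ small in terms of $\tau$. Since $T\to\infty$ with $N$, the last two bounds prove the claim.

2. Gaussian weights. Take $\mu_*(\varphi)=\partial_1^N\varphi(te_1)$, with $t\in(0,R/2]$ to be chosen. With $z=b+tw_1$, the nonzero entries of $\Phi_{\mu_*}$ are
\[
w_1^N\sigma^{(N)}(z),\qquad atw_1^N\sigma^{(N+1)}(z)+aNw_1^{N-1}\sigma^{(N)}(z),\qquad aw_1^N\sigma^{(N+1)}(z).
\]
So $\Phi_{\mu_*}$ is a sum of four terms. They are orthogonal, because $\int\sigma^{(N)}\sigma^{(N+1)}=0$. Each term is a multiple of $w_1^lg(z)$, with $l\in\{N-1,N\}$ and $g\in L^2(\R)$. The fraction of its squared norm carried by $\{|b|\le\delta\sqrt N\}$ is
\[
\mathbb P\big(|Z-tU|\le\delta\sqrt N\big),
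\]
where $Z$ and $U$ are independent, with densities proportional to $g(z)^2$ and $v^{2l}e^{-v^2/2\sigma_w^2}$. The integral of this probability over $t$ is at most
\[
2\delta\sqrt N\,\Ex|U|^{-1}=\frac{\sqrt{2N}\,\delta\,\Gamma(l)}{\sigma_w\Gamma(l+1/2)}\le C\delta .
\]
Hence the four fractions sum to at most $C\delta$ for some $t\in(0,R/2]$. For this $t$ we get $\pi_{\mu_*}(|b|\le\delta\sqrt N)\le2C\delta$. Choose $\delta=\tau/(2C)$.
\end{proof}

\subsection{Relative error for two-layer networks}

\begin{thm}[Main result: sharp relative error of the LFP model]\label{thm:main}
Let Assumptions \ref{as:init} and \ref{as:act} hold, define $B_n$ by \eqref{eq:Bn}, and put $\eps_n=B_n^2/\sigma_b^2$.
\begin{enumerate}[(i)]
\item For every $\sigma_b>0$ and every $\mu\in\cM_n^0$,
\begin{equation}\label{eq:sandwich}
e^{-C\eps_n}L(\mu,\mu)\le K(\mu,\mu)\le L(\mu,\mu).
\end{equation}
Whenever $u_\rho$ is centered, the flow \eqref{eq:flow} satisfies, for all $\phi\in C_c^\infty(\R^d\setminus\{0\})$,
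\begin{equation}\label{eq:new}
\big|\langle\partial_t\hat u,\phi\rangle+\langle\cL\hat u_\rho,\phi\rangle\big|\le C\eps_n\,\cE(\hat u_\rho,\hat u_\rho)^{1/2}\,\cE(\phi,\phi)^{1/2}.
\end{equation}
\item There is a constant $C_0$ such that, if $\sigma_b\ge C_0B_n$, then every $\mu\in\cM_n$, centered or not, satisfies
\[
L(\mu,\mu)>0,\qquad |K(\mu,\mu)-L(\mu,\mu)|\le C\eps_nL(\mu,\mu).
\]
\item For every $n\ge3$ and every $\sigma_b>0$,
\[
c\min\{1,\eps_n\}\le\sup_{\mu\in\cM_n^0}\Big(1-\frac{K(\mu,\mu)}{L(\mu,\mu)}\Big)\le C\min\{1,\eps_n\}.
\]
The supremum tends to $1$ as $\eps_n\to\infty$, uniformly in $n\ge3$.
\end{enumerate}
\end{thm}

\begin{rmk}
Inequality \eqref{eq:new} has the form of \eqref{eq:old}, since $\eps_n\cE$ is proportional to $\sigma_b^{-3}$. The remainder is now measured by the energy of $\cL$ itself, so it shrinks with the learning rates of the modes involved. By the min--max principle, part (ii) gives every eigenvalue of the NTK Gram matrix, however small, to relative accuracy $C\eps_n$.
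\end{rmk}

\begin{rmk}
\citet{luo2022} state \eqref{eq:old} under broader hypotheses and write its proof for Gaussian biases. Some restriction on the activation is needed: for $\sigma=\sin$, the coefficients of $\cL$ would contain squares of Dirac masses. Our assumptions include both activations that they work out.
\end{rmk}

\begin{proof}
1. Centered measures. Lemma~\ref{lem:local} and the Cauchy--Schwarz inequality give $\int b^2\dd\pi_\mu\le CB_n^2$. Now \eqref{eq:sandwich} follows from \eqref{eq:ratio} and Jensen's inequality. If $\nu$ is any centered measure, then \eqref{eq:difference} and Lemma~\ref{lem:local} give
\[
|(K-L)(\mu,\nu)|\le\frac{\beta}{2\sigma_b^2}\|b^2\Phi_\mu\|\,\|\Phi_\nu\|\le C\eps_nL(\mu,\mu)^{1/2}L(\nu,\nu)^{1/2}.
\]
Take $\mu=u_\rho$ and $\hat\nu=\phi$. Since $\langle\partial_t\hat u,\phi\rangle=-(2\pi)^dK(u_\rho,\nu)$, Lemma~\ref{lem:kernel} yields \eqref{eq:new}.

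2. General measures. Let $\mu\in\cM_n$ and $\sigma_b\ge B_n$, so that $\beta\le1$. Put
\[
X^2=\Ex|P_\mu|^2,\qquad Y^2=\beta\|D_\mu\|^2 .
\]
Let $\mathbf m$ be the vector of moments of $\mu$ of order less than $k$. If $k=1$, the first entry of $P_\mu$ is $\sigma_\pm\mathbf m$. If $k=2$, the other entries form $a\sigma_\pm'\mathbf m$. One of the constants $\sigma_\pm^{(k-1)}$ is nonzero, so $|\mathbf m|\le CX$.

Choose a measure $\mu_1$ on $\{0,Re_1,\dots,Re_d\}$ with moments $\mathbf m$ and total variation at most $C|\mathbf m|$. Then $\mu_0=\mu-\mu_1$ is centered, has at most $n+d+1$ atoms, and satisfies $D_\mu=\Phi_{\mu_0}+D_{\mu_1}$. By \eqref{eq:D}, $\|\jb b^2D_{\mu_1}\|\le CX$. Applying Lemma~\ref{lem:local} to $\mu_0$, we obtain
\begin{equation}\label{eq:Dmu}
\beta^{1/2}\|(B_n^2+b^2)D_\mu\|\le CB_n^2(X+Y).
\end{equation}
For fixed $(a,w)$, the function $P_\mu$ is affine in $b/\sigma_b$ on each half-line. Equivalence of norms in finite dimension gives $|P_\mu|^2\le C(1+b^2/\sigma_b^2)\,\Ex_b|P_\mu|^2$. Therefore
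\begin{equation}\label{eq:Pmu}
\|(t^2+b^2)^{-1}P_\mu\|\le Ct^{-3/2}X\qquad(0<t\le\sigma_b).
\end{equation}

By definition, $L(\mu,\mu)=X^2+Y^2+2\beta(P_\mu,D_\mu)$. From \eqref{eq:Dmu} and \eqref{eq:Pmu} with $t=B_n$,
\[
\beta|(P_\mu,D_\mu)|\le C(B_n/\sigma_b)^{1/2}X(X+Y).
\]
If $\sigma_b\ge C_0B_n$ with $C_0$ large, it follows that
\begin{equation}\label{eq:coercive}
L(\mu,\mu)\ge\tfrac12(X^2+Y^2).
\end{equation}
The right side is positive, since $X=0$ forces $\mu$ to be centered and then $Y^2=\beta\|\Phi_\mu\|^2>0$.

Finally, $1-e^{-b^2/2\sigma_b^2}\le2b^2/(\sigma_b^2+b^2)$. Thus \eqref{eq:difference}, \eqref{eq:Dmu} and \eqref{eq:Pmu} with $t=\sigma_b$ give
\begin{align*}
|(K-L)(\mu,\mu)|&\le2\beta\|b^2D_\mu\|\Big(\sigma_b^{-2}\|D_\mu\|+2\|(\sigma_b^2+b^2)^{-1}P_\mu\|\Big)\\
&\le CB_n^2(X+Y)\big(\sigma_b^{-2}Y+\beta^{1/2}\sigma_b^{-3/2}X\big)\le C\eps_n(X^2+Y^2).
\end{align*}
With \eqref{eq:coercive}, this proves (ii).

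3. Optimality. The upper bound in (iii) follows from \eqref{eq:sandwich}. For the lower bound, we show that for each $\tau\in(0,1)$ there is $c_\tau>0$ such that
\begin{equation}\label{eq:escape}
\text{for every $n\ge3$, some $\mu\in\cM_n^0$ satisfies}\quad\pi_\mu(|b|\le c_\tau B_n)\le\tau .
\end{equation}
Any fixed $\mu\in\cM_3^0$ serves all $n$ for which $B_n$ lies below a given bound, because $\pi_\mu$ has a density. So assume that $B_n\to\infty$ and that $n$ is large. Take $\mu_*$ from Lemma~\ref{lem:escape}, with $N=n-1$ and $\tau/2$ in place of $\tau$.

In \eqref{eq:jet}, replace $\partial_1$ by the forward difference quotient with a small step $\delta$. The result is a measure $\mu_\delta\in\cM_n^0$ on the points $x_0+j\delta e_1$, $0\le j\le N$, for which
\[
\psi(\xi)=e^{\I\xi\cdot x_0}\,p\big((e^{\I\delta\xi_1}-1)/\delta\big).
\]
The argument of $p$ has modulus at most $|\xi_1|$, and its derivative has modulus $1$. Dominated convergence in \eqref{eq:FT} therefore gives $\|\Phi_{\mu_\delta}-\Phi_{\mu_*}\|\to0$ as $\delta\to0$. This proves \eqref{eq:escape}.

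By \eqref{eq:ratio} and \eqref{eq:escape}, the supremum in (iii) is at least $(1-\tau)(1-e^{-c_\tau^2\eps_n/2})$. The choice $\tau=1/2$ gives the lower bound. Letting $\eps_n\to\infty$ and then $\tau\to0$ gives the last assertion.
\end{proof}

\subsection{Sharp thresholds for common activation functions}

The next two statements follow by inserting the transforms of Appendix~\ref{app:table} into \eqref{eq:operator} and \eqref{eq:Bn}. By the worst relative error we mean the supremum in Theorem~\ref{thm:main}(iii), for $n\ge3$.

\begin{cor}[ReLU]
For $\sigma=\mathrm{ReLU}$,
\[
\gamma_0(\xi)=\frac{c_d\,\beta\,\Ex r^3}{|\xi|^{d+3}},\qquad\gamma_1(\xi)=\frac{c_d\,\beta\,\Ex a^2\,\Ex r}{|\xi|^{d+1}} .
\]
The worst relative error has order $\min\{1,\sigma_b^{-2}\}$, independently of $n$.
\end{cor}

\begin{cor}[tanh]
For $\sigma=\tanh$,
\[
\gamma_j(\xi)=\frac{\pi^2c_d\,\beta\,\Ex[a^{2j}]}{|\xi|^{d-1-2j}}\,\Ex\Big[r^{-1-2j}\operatorname{csch}^2\Big(\frac{\pi|\xi|}{2r}\Big)\Big],\qquad j=0,1.
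\]
The worst relative error has order $\min\{1,(\log n)^2/\sigma_b^2\}$ for bounded weights and $\min\{1,n/\sigma_b^2\}$ for Gaussian weights.
\end{cor}

\section{Validity of the LFP model for all training times}\label{sec:time}

A relative bound controls each mode on its own time scale, so the error need not accumulate. We make this precise with the method of holomorphic families of sectorial forms \citep[Chapters VII and IX]{kato1966}.

\subsection{A bound that is uniform in time}

Let $h_K$ and $h_L$ be the flow \eqref{eq:flow} and the LFP flow, both started at $h_{\rm ini}$. Let $\bK$ and $\bL$ be the Gram matrices, and put $\bv=(y_i-h_{\rm ini}(x_i))_{i=1}^n$. The training residuals of the two flows are $-e^{-t\bK}\bv$ and $-e^{-t\bL}\bv$. For $x\in\Omega$ and $\bc\in\R^n$, let $\nu_\bc=\delta_x-\sum_ic_i\delta_{x_i}$. We write $\|\nu\|_L=L(\nu,\nu)^{1/2}$.

\begin{thm}[Approximation of the whole trajectory]\label{thm:time}
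There is a constant $C_0'$ such that, if $\sigma_b\ge C_0'B_n$, then for any $n$ distinct inputs in $\Omega$, any labels, any $x\in\Omega$ and any $\bc\in\R^n$,
\begin{align}
\sup_{t\ge0}\|e^{-t\bK}-e^{-t\bL}\|_{\rm op}&\le C\eps_n,\label{eq:train}\\
\sup_{t\ge0}|h_K(x,t)-h_L(x,t)|&\le C\eps_n\big(|\bc|\,|\bv|+\|\nu_\bc\|_L\,|\bL^{-1/2}\bv|\big).\label{eq:test}
\end{align}
For the limits as $t\to\infty$, the bound \eqref{eq:test} holds without the term $|\bc|\,|\bv|$.
\end{thm}

\begin{rmk}
For fixed data and centered $\nu_\bc$, the bracket in \eqref{eq:test} stays bounded as $\sigma_b\to\infty$. Indeed, $\|\nu_\bc\|_L^2$ is proportional to $\beta$, and \eqref{eq:coercive} gives $|\bL^{-1/2}\bv|^2=O(\beta^{-1})$. The product $\min_\bc\|\nu_\bc\|_L\,|\bL^{-1/2}\bv|$ is the power function of kernel interpolation times the norm of the interpolant.
\end{rmk}

\begin{proof}
Apply Theorem~\ref{thm:main}(ii) with $n+1$ atoms. Since $K-L$ is real and symmetric, we obtain
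\[
|(K-L)(\mu,\nu)|\le\eps\|\mu\|_L\|\nu\|_L,\qquad\eps=C\eps_n\le\tfrac14,
\]
for all complex measures on $\{x,x_1,\dots,x_n\}$. For complex $\zeta$ with $|\zeta|\le1/(2\eps)$, put $K_\zeta=L+\zeta(K-L)$. Its Gram matrix satisfies
\begin{equation}\label{eq:sector}
|\bg^*\bK_\zeta\bg-\bg^*\bL\bg|\le\tfrac12\,\bg^*\bL\bg\qquad(\bg\in\mathbb C^n).
\end{equation}
By the Schwarz lemma, a holomorphic function of $\zeta$ that is bounded by $M$ on this disc changes by at most $4\eps M$ between $\zeta=0$ and $\zeta=1$. By \eqref{eq:sector}, $\operatorname{Re}\bg^*\bK_\zeta\bg\ge0$, so $\|e^{-t\bK_\zeta}\|_{\rm op}\le1$. This proves \eqref{eq:train}.

Let $\bg_\zeta=\bK_\zeta^{-1}(I-e^{-t\bK_\zeta})\bv$, which we also view as a measure on the inputs. The flow with kernel $K_\zeta$ satisfies
\begin{equation}\label{eq:split}
h_\zeta(x,t)-h_{\rm ini}(x)=K_\zeta(\bg_\zeta,\delta_x)=\bc^{\top}(I-e^{-t\bK_\zeta})\bv+K_\zeta(\bg_\zeta,\nu_\bc).
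\end{equation}
The first term on the right is controlled by \eqref{eq:train}, and its limit as $t\to\infty$ does not depend on $\zeta$. The second is at most $\frac32|\bL^{1/2}\bg_\zeta|\,\|\nu_\bc\|_L$ in modulus. By the Schwarz lemma, it remains to show that $|\bL^{1/2}\bg_\zeta|\le C|\bL^{-1/2}\bv|$ for all $t>0$ and all $\zeta$ in the disc.

The cone $\{|\arg z|\ge\pi/3\}$ has distance $\sqrt3/2$ from $1$. For $z$ in this cone, \eqref{eq:sector} therefore gives $|\bg^*(\bK_\zeta-z)\bg|\ge\frac13\bg^*\bL\bg$. Hence
\begin{equation}\label{eq:resolvent}
\|\bL^{1/2}(\bK_\zeta-z)^{-1}\bL^{1/2}\|_{\rm op}\le3 .
\end{equation}
Write
\[
\frac{1-e^{-tz}}{z}=\frac1{z+1/t}+t\chi(tz),\qquad\chi(z)=\frac{1-e^{-z}}z-\frac1{1+z}.
\]
The first summand is handled by \eqref{eq:resolvent} at the point $-1/t$. The function $\chi$ is holomorphic near the sector $\{|\arg z|\le\pi/3\}$ and is $O(\jb z^{-2})$ on it. The spectrum of $\bK_\zeta$ lies inside this sector, so $t\chi(t\bK_\zeta)$ is given by Cauchy's integral over the two boundary rays. On these rays, $\int|t\chi(tz)|\,|\mathrm dz|$ is a finite constant independent of $t$. Thus \eqref{eq:resolvent} handles the second summand too.
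\end{proof}

\subsection{A matching lower bound for Gaussian weights}

The following theorem applies to tanh, sigmoid, softplus and SiLU.

\begin{thm}[Optimality for trajectories]\label{thm:timelower}
Let $w$ be Gaussian and $0<\alpha<2$. If $n$ and $\sigma_b$ exceed a suitable constant, then there are a set of at most $n$ inputs in $\Omega$ and a time $t$ such that
\[
\|e^{-t\bK}-e^{-t\bL}\|_{\rm op}\ge c\min\{1,n/\sigma_b^2\}.
\]
\end{thm}
\begin{proof}
Replacing $n$ by $\min\{n,\lfloor\sigma_b^2/C_0^2\rfloor\}$, we may assume that $\sigma_b\ge C_0\sqrt n$ and that $n$ is large.

1. Find a large subspace on which $K$ is smaller than $L$. Let $N=n-1$ and $x_0=Re_1/2$. Let $\mathcal V$ be the real span of the functionals $\varphi\mapsto\partial_1^j\varphi(x_0)$ with $N/2\le j\le N$. For $\mu\in\mathcal V$, each entry of $\Phi_\mu$ is, up to a factor $a$, a function $G(w_1,z)$ of $w_1$ and $z=b+Rw_1/2$.

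The transform of $G$ in $z$ is $\hat\kappa$ times a polynomial $p$ of degree at most $N$. Apply Lemma~\ref{lem:bernstein} to $p((e^{\I\delta\eta}-1)/(\I\delta))\in\cT_n(N\delta)$ and let $\delta\to0$. This gives $\|z^2\Phi_\mu\|\le C\Lambda_n^2\|\Phi_\mu\|$. Here $\Lambda_n=o(\sqrt n)$, because $\alpha<2$.

For fixed $z$, we have $G=w_1^lG_1$, where $l=\lceil N/2\rceil-1$ and $G_1$ is a polynomial in $w_1$ of degree at most $N$. Put $A=\sqrt N$. The density of $w_1$ is at least $e^{-CN}$ on $[A,2A]$, so (F3) gives
\[
\sup_{|w_1|\le A}|G_1|^2\le C^NA^{-1}\int_A^{2A}|G_1|^2\dd w_1\le C_1^NA^{-2l}\,\Ex_{w_1}|G|^2 .
\]
Hence $\|\mathbf 1_{|w_1|\le\theta A}\Phi_\mu\|^2\le C_1^N\theta^{2l}\|\Phi_\mu\|^2\le\frac18\|\Phi_\mu\|^2$ for a small constant $\theta$. For large $n$, the set $\{|z|\ge\theta RA/4\}$ also carries at most $1/8$ of $\|\Phi_\mu\|^2$. It follows that $\pi_\mu(|b|\ge\theta RA/4)\ge3/4$ for all nonzero $\mu\in\mathcal V$.

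Now discretize as in step 3 of the proof of Theorem~\ref{thm:main}. This operation is linear and injective, and the convergence is uniform on the unit sphere of $\mathcal V$. We obtain $n$ collinear inputs and a space of centered measures on them, of dimension at least $N/2$, on which $\pi_\mu(|b|\ge c\sqrt n)\ge1/2$. By \eqref{eq:ratio}, $K(\mu,\mu)\le(1-c\eps_n)L(\mu,\mu)$ on this space.

2. Compare eigenvalues. By step 1, at least $N/2$ eigenvalues of $\bL^{-1/2}\bK\bL^{-1/2}$ are at most $1-c\eps_n$. Centered measures on collinear points have codimension $k\le2$, so by \eqref{eq:sandwich} at most two eigenvalues exceed $1$. By Theorem~\ref{thm:main}(ii), none exceeds $1+C\eps_n$. Thus $\det\bK\le e^{-c'n\eps_n}\det\bL$ for large $n$. Consequently the ordered eigenvalues satisfy $\lambda_j(\bK)\le e^{-c'\eps_n}\lambda_j(\bL)$ for some $j$. At $t=1/\lambda_j(\bL)$, Weyl's inequality gives
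\[
\|e^{-t\bK}-e^{-t\bL}\|_{\rm op}\ge\exp(-e^{-c'\eps_n})-e^{-1}\ge c\,\eps_n .\qedhere
\]
\end{proof}

\section{A lower bound for randomly sampled inputs}\label{sec:random}

The inputs constructed so far are tightly clustered. We now transfer the obstruction to independent samples, using the norming set method of \citet{jetter1999}. In this section, constants may also depend on the sampling density.

\begin{thm}[Random inputs]\label{thm:random}
Suppose $B_n\to\infty$, and let $x_1,\dots,x_n$ be independent samples from a density on $\Omega$ that is bounded below by a positive constant. There is $\vartheta>0$ such that the following holds for large $n$. With probability at least $1-e^{-c\sqrt n}$, some $\mu\in\cM_n^0$ supported on the sample satisfies
\[
1-\frac{K(\mu,\mu)}{L(\mu,\mu)}\ge c\min\Big\{1,\frac{B^2_{\lceil n^\vartheta\rceil}}{\sigma_b^2}\Big\}\qquad\text{for all }\sigma_b>0 .
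\]
In particular, for $\alpha=1$ and bounded weights, the order $\min\{1,(\log n)^2/\sigma_b^2\}$ is attained on random inputs.
\end{thm}
\begin{proof}
For large $N$, take $\mu_*$ from Lemma~\ref{lem:escape} with $\tau=1/4$. Normalize it so that the moduli of the coefficients of $p$ sum to $1$. Restrict the first entry of \eqref{eq:FT} to an event $\{c\le|w_1|\le C\}$ of positive probability. With (F3), this gives
\begin{equation}\label{eq:normlower}
\|\Phi_{\mu_*}\|^2\ge c\int_1^2|p(\I t)|^2\dd t\ge C^{-N}.
\end{equation}

Let $Q\subset\Omega$ be the cube with center $x_0$ and half-side $\ell\le1$, to be chosen. Divide it into $(16dN^2)^d$ equal subcubes, and suppose that each contains a sample point. Let $\varphi$ be a real polynomial of degree at most $2N$. By Markov's inequality, $\sup_Q|\partial_j\varphi|\le4N^2\ell^{-1}\sup_Q|\varphi|$. So $\varphi$ varies by at most $\frac12\sup_Q|\varphi|$ on each subcube, and
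\[
|\mu_*(\varphi)|\le(4N^2/\ell)^N\sup_Q|\varphi|\le2(4N^2/\ell)^N\max_{x_i\in Q}|\varphi(x_i)| .
\]
By the Hahn--Banach theorem, there is a real measure $\mu$ on the sample points in $Q$ that agrees with $\mu_*$ on these polynomials and has total variation at most $2(4N^2/\ell)^N$. In particular, $\mu$ is centered.

Expand $e^{\I\xi\cdot x}$ at $x_0$ to degree $2N-1$. The remainder is at most $(\sqrt d\,\ell|\xi|)^{2N}$ on $Q$. The functional $\mu_*$ annihilates the remainder and its products with the coordinates of $x$. Hence the function $\psi$ associated with $\mu-\mu_*$ satisfies
\[
|\psi(\xi)|+|\nabla\psi(\xi)|\le(CN^2\ell)^N|\xi|^{2N}.
\]
Since $\alpha>0$, formula \eqref{eq:FT} gives
\[
\|\Phi_\mu-\Phi_{\mu_*}\|^2\le(CN^2\ell)^{2N}\,\Ex r^{4N}\int|\hat\kappa(\eta)|^2\jb\eta^{4N}\dd\eta\le(N^{C_2}\ell)^{2N}.
\]
Choose $\ell=N^{-C_2-1}$. By \eqref{eq:normlower}, $\|\Phi_\mu-\Phi_{\mu_*}\|/\|\Phi_{\mu_*}\|\to0$ as $N\to\infty$. Thus $\pi_\mu(|b|\le cB_N)\le1/2$ for large $N$, and \eqref{eq:ratio} gives the stated inequality with $B_N$ on the right.

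Finally, let $\vartheta=1/(2d(C_2+3))$ and $N=\lceil n^\vartheta\rceil$. Each subcube has probability at least $cN^{-d(C_2+3)}\ge c'n^{-1/2}$. The probability that some subcube is empty is at most $(16dN^2)^de^{-c'\sqrt n}$.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have determined how large the bias variance must be for the LFP operator to reproduce the NTK with small relative error. For ReLU and other activations of decay order zero, one choice of $\sigma_b$ serves all sample sizes. For tanh and the other analytic activations considered here, no fixed choice does. In the range $\sigma_b\gg B_n$, the model is accurate throughout training and in the interpolation limit.

Two mechanisms set the threshold. When $\alpha\ge1$, a residual on $n$ points can imitate a residual at distance of order $\Lambda_n$ from the data, where it is seen by neurons with large biases. When the weights are Gaussian and $\alpha>0$, an oscillatory residual is learned mainly by rare neurons with $|w|$ of order $\sqrt n$. Away from the origin, such neurons need biases of the same order. In both cases the flat bias density of the LFP model overcounts the relevant neurons. On centered residuals, it therefore predicts a faster instantaneous decay of the loss than the NTK gives.

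Several questions remain open. We have not found the best power of $n$ for random inputs in the cases where $B_n$ grows polynomially. Our lower bound for trajectories covers Gaussian weights with $0<\alpha<2$; in the other cases, optimality is proved for the operator only. The dependence of the constants on $d$ and the effects of finite width and greater depth are also left for future work.

\appendix
\section{Fourier transforms of common activation functions}\label{app:table}

Table~\ref{tab:FT} lists the parameters of Assumption~\ref{as:act}. None of the transforms has a real zero, and the bounds of Definition~\ref{def:order} follow by differentiating the formulas. SiLU and GELU have the form $zF(z)$, where $F$ is the logistic or the normal distribution function. For such an activation, $\hat\kappa=g-\eta g'$ with $g=\widehat{F'}$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
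\begin{tabular}{lccccc}
\toprule
$\sigma$ & $k$ & $\hat\kappa(\eta)$ & $\alpha$ & $\lambda$ & $s$\\
\midrule
ReLU, leaky ReLU & 2 & a nonzero constant & 0 & any & 0\\
ELU & 2 & $(1-\I\eta)^{-1}$ & 0 & any & 1\\
tanh & 1 & $\pi\eta/\sinh(\pi\eta/2)$ & 1 & $\pi/2$ & $-1$\\
sigmoid & 1 & $\pi\eta/\sinh(\pi\eta)$ & 1 & $\pi$ & $-1$\\
softplus & 2 & $\pi\eta/\sinh(\pi\eta)$ & 1 & $\pi$ & $-1$\\
SiLU & 2 & $\pi^2\eta^2\cosh(\pi\eta)/\sinh^2(\pi\eta)$ & 1 & $\pi$ & $-2$\\
erf & 1 & $2e^{-\eta^2/4}$ & 2 & $1/4$ & 0\\
GELU & 2 & $(1+\eta^2)e^{-\eta^2/2}$ & 2 & $1/2$ & $-2$\\
\bottomrule
\end{tabular}
\caption{The transform of $\kappa=\sigma^{(k)}$ and its decay parameters.}\label{tab:FT}
\end{table}

\end{document}
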